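\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\title{\bf Bounded GARCH Processes without Contraction:\\ Uniqueness, Conservation Laws and Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounded GARCH (B-GARCH) processes describe the volatility of a series confined to an interval through a conditional beta law. Barreto-Souza (2026) used a strict contraction to prove that the first-order model has a unique stationary and ergodic solution. We treat non-linear variance recursions of infinite order in which the effects of a shock, summed over all lags, do not exceed the shock itself. No rate of memory decay is imposed, and the Lipschitz constants may have an infinite sum. We prove that the stationary solution is unique and ergodic unless the recursion is additive and obeys an exact conservation law. In that exceptional case, a single long-run average determines the solution. For linear recursions, with coefficients of either sign, we obtain a necessary and sufficient condition for a non-degenerate stationary solution. For conservative recursions with weights of order $j^{-1-d}$, including a class of non-linear ones, such solutions exist exactly when $d<1/2$. There is then one ergodic solution for each value of the variance. Finally, in the linear fractional model, the feasible conditional maximum likelihood estimator of $d$ is $\sqrt n$-consistent and asymptotically normal for every $d\in(0,1/2)$, with an explicit variance contribution from the unobserved past.
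\end{abstract}

\section{Introduction}

The GARCH models of Engle (1982) and Bollerslev (1986) multiply an independent noise by a random scale, and so take no account of bounds on the data. For series such as realised correlations, Barreto-Souza (2026) introduced the B-GARCH class. There $Y_t\in(-1,1)$ has a symmetric beta conditional law, whose variance $h_t$ follows a GARCH recursion. His Theorem on stationarity states that the model $h_t=\alpha_0+\alpha_1Y_{t-1}^2+\beta_1h_{t-1}$ has a unique stationary and ergodic solution when $\alpha_0>0$, $\alpha_1,\beta_1\ge0$ and $\alpha_0+\alpha_1+\beta_1<1$.

That proof combines a quantile coupling with a strict contraction. The same combination was used by Davis and Liu (2016) for exponential families, and by Aknouche and Francq (2021) for stochastically ordered families and any finite order. With the theorem of Doukhan and Wintenberger (2008), it covers infinite-order recursions whose Lipschitz constants have sum strictly below one. Contraction can also be traded for fast memory decay. Doukhan and Neumann (2019) do this for finite-order recursions, and Gallesco, Gallo and Takahashi (2018) for finite alphabets under square-summability conditions on the variations. Weights of order $j^{-1-d}$ with $d\le1/2$ do not give square-summable variations.

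At the boundary of the contraction region, the closest results that we know concern linear models. Bykhovskaya and Meddahi (2026) note that binary GARCH-type recursions lose uniqueness there, because both constant paths are solutions. Hammond and Sheffield (2013) classify the solutions of the binary model with non-negative weights of sum one. De Santis and Piccioni (2013, 2015) study uniqueness for signed weights and for imitation models. These last three papers use the fact that each symbol is generated from one randomly chosen earlier symbol, a structure that the beta model lacks. For classical integrated ARCH$(\infty)$ equations, Giraitis, Surgailis and \v{S}karnulis (2018) obtain long-memory solutions with finite fourth moment when the $\ell^2$ norm of a renewal sequence lies below a threshold set by the noise.

Our objective is to describe the stationary B-GARCH processes when there is neither a contraction nor a condition on memory decay. Theorem \ref{thm:main} proves uniqueness and ergodicity for all non-expansive recursions outside one explicit family, and identifies the solutions within that family by a long-run average. The hypothesis is weaker than requiring the Lipschitz constants to have sum at most one. Theorem \ref{thm:exist} gives a sharp existence threshold inside the exceptional family, and Corollary \ref{cor:linear} settles the linear model. Theorem \ref{thm:AN} provides likelihood inference for the long-memory processes that arise.

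The paper proceeds as follows. Section \ref{sec:model} defines the models and states the stationarity results. Section \ref{sec:est} deals with estimation, Section \ref{sec:gen} with other conditional laws, and Section \ref{sec:concl} with open questions. The proofs are collected in the Appendix.

\section{Model specification and properties}\label{sec:model}

For $0<h<1$, let $\operatorname{Beta}(0,h)$ be the law on $(-1,1)$ with density proportional to $(1-y^2)^{(1/h-3)/2}$. It has mean zero and variance $h$. We complete the family with its weak limits: $\operatorname{Beta}(0,0)$ is the point mass at $0$, and $\operatorname{Beta}(0,1)$ is uniform on $\{-1,1\}$.

\begin{definition}\label{def:model}
Let $\Phi:[0,1]^{\mathbb N}\to[0,1]$ be measurable. A $\operatorname{B-GARCH}(\Phi)$ process is a strictly stationary sequence $\{Y_t\}_{t\in\mathbb Z}$ such that, with $Z_t=Y_t^2$ and $\mathcal F_t=\sigma(Y_s:s\le t)$,
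\[
Y_t\mid\mathcal F_{t-1}\sim\operatorname{Beta}(0,h_t),\qquad h_t=\Phi(Z_{t-1},Z_{t-2},\ldots).
\]
It is called proper if $0<h_t<1$ almost surely.
\end{definition}

Let $Q(h,\cdot)$ be the quantile function of $Y^2$ when $Y\sim\operatorname{Beta}(0,h)$. Thus $Q(0,\cdot)=0$ and $Q(1,\cdot)=1$. We use three properties.
\begin{itemize}
\item[(Q1)] $Q$ is continuous on $[0,1]\times(0,1)$, and $\int_0^1Q(h,u)\,du=h$.
\item[(Q2)] $Q(\cdot,u)$ is strictly increasing for every $u\in(0,1)$.
\item[(Q3)] For $0<h<1$, $Q(h,\cdot)$ is an increasing bijection of $(0,1)$ onto itself.
\end{itemize}
Indeed, for $0<h<1$ the variable $Y^2$ is beta with shapes $1/2$ and $(1/h-1)/2$, which gives (Q3) and the mean. For $h<h'$, the density at $h'$ divided by that at $h$ is strictly increasing, which gives (Q2). The law is weakly continuous in $h$, and each $Q(h,\cdot)$ is continuous and monotone, so $Q$ is jointly continuous.

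Every $\operatorname{B-GARCH}(\Phi)$ process can be written as
\begin{equation}\label{eq:rep}
Y_t=\varepsilon_t\sqrt{Z_t},\qquad Z_t=Q\big(\Phi(Z_{t-1},Z_{t-2},\ldots),U_t\big),
\end{equation}
where $(U_t,\varepsilon_t)$ is uniform on $(0,1)\times\{-1,1\}$ and independent of the past. Here $U_t$ is the conditional probability transform of $Z_t$, and $\varepsilon_t$ is the sign of $Y_t$. Auxiliary independent variables are used when $h_t\in\{0,1\}$ or $Y_t=0$, respectively. The sign sequence is independent of $(Z,U)$, so the law of $Z$ determines that of $Y$. We call the $U_t$ the innovations.

\begin{definition}\label{def:nonexp}
The map $\Phi$ is non-expansive if there are functions $\phi_j$ on $[0,1]$, each either identically zero or strictly increasing with $\phi_j(0)=0$, such that for all $x,y\in[0,1]^{\mathbb N}$ and $z,z'\in[0,1]$,
\begin{equation}\label{eq:nonexp}
|\Phi(x)-\Phi(y)|\le\sum_{j\ge1}|\phi_j(x_j)-\phi_j(y_j)|,\qquad
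\sum_{j\ge1}|\phi_j(z)-\phi_j(z')|\le|z-z'|.
\end{equation}
Put $S=\{j:\phi_j\not\equiv0\}$ and $r=\gcd S$. The map is integrated if, for some $\varsigma\in\{-1,1\}$,
\begin{equation}\label{eq:int}
\Phi(x)=\frac12+\sum_{j\in S}\varsigma^{j/r}\Big\{\phi_j(x_j)-\frac{\phi_j(1)}2\Big\}
\qquad\text{and}\qquad\sum_{j\in S}\phi_j(z)=z\quad\text{for all }z.
\end{equation}
\end{definition}

The choice $\phi_j(z)=a_jz$ gives the usual Lipschitz condition with $\sum_ja_j\le1$. Condition \eqref{eq:nonexp} is weaker, since it bounds $\sup_z\sum_j\phi_j'(z)$ instead of $\sum_j\sup_z\phi_j'(z)$. For example, let $\phi_j'(z)=\{z(1-z)^{j-1}+p_j\}/2$, where $(p_j)$ is any probability vector. Then $\Phi(x)=f(\sum_j\pm\phi_j(x_j))$ is non-expansive for any signs and any $1$-Lipschitz $f:\mathbb R\to[0,1]$, although $\sum_j\sup_z\phi_j'(z)=\infty$.

When $\varsigma=1$, condition \eqref{eq:int} says that $h_t=\sum_j\phi_j(Z_{t-j})$ and that each squared observation is shared out in full among the later variances. This is the conservation law of the title. When $r>1$, the series splits into $r$ interlaced subseries, each of which follows the recursion with all lags divided by $r$. We therefore describe integrated models for $r=1$.

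For such a model, define the long-run average
\begin{equation}\label{eq:M}
M_t=\frac12+\lim_{N\to\infty}\frac1N\sum_{k=1}^N\varsigma^k\Big(Z_{t-k}-\frac12\Big).
\end{equation}
The limit exists by the ergodic theorem for the square of the shift, and $M_{t+1}-1/2=\varsigma(M_t-1/2)$. Hence $M$ is ergodic exactly when $M_0$ is a constant $\theta$ (for $\varsigma=1$) or is uniform on $\{\theta,1-\theta\}$ (for $\varsigma=-1$). We then say that the process has level $\theta$. For $\varsigma=1$, the level equals $\operatorname{Var}(Y_t)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Phi$ be non-expansive. Then a $\operatorname{B-GARCH}(\Phi)$ process exists. Moreover,\\
(i) if $\Phi$ is not integrated, the process is unique in law and ergodic, and $Z_t=F(U_t,U_{t-1},\ldots)$ for a measurable $F$. This applies, in particular, whenever $\Phi$ omits one of the values $0$ and $1$;\\
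(ii) if $\Phi$ is integrated and $r=1$, the law of the process is determined by the law of $M_0$. The sequence $M$ is independent of the innovations, and $Z_t=F(M_t;U_t,U_{t-1},\ldots)$ for a measurable $F$. The process is ergodic if and only if $M$ is ergodic, and proper if and only if $0<M_0<1$ almost surely.
\end{theorem}

\begin{remark}\label{rem:method}
Without contraction, the quantile coupling of two stationary solutions yields only an equality in \eqref{eq:nonexp} along their paths. Using such an equality to order two solutions is an idea from interacting particle systems; see Liggett (1976) and Cox and Greven (1994). The passage to a function of the innovations follows Yamada and Watanabe (1971). The new step is Lemma \ref{lem:rigid}. It extends the equality from almost every innovation sequence to every one, and then steers the solutions through the cube to recover the form \eqref{eq:int}.

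The second bound in \eqref{eq:nonexp} cannot be relaxed to $(1+\delta)|z-z'|$ for any $\delta\in(0,1)$. The map $\Phi(x)=x_1+\delta x_1(1-x_1)$ is not of the form \eqref{eq:int}, yet both $Z\equiv0$ and $Z\equiv1$ are solutions.
\end{remark}

We next ask which levels occur. For $0<d<1$, define the fractional weights by $\sum_{j\ge1}p_j(d)z^j=1-(1-z)^d$. They form a probability vector, with $p_j(d)\asymp j^{-1-d}$. We consider two classes of integrated maps.
\begin{itemize}
\item[(A)] $\phi_j(z)=p_jz$ for an arbitrary probability vector $(p_j)$, and $\varsigma=\pm1$.
\item[(B)] $\varsigma=1$, $p_j=p_j(d)$, and $\sum_jj^d\sup_z|\phi_j(z)-p_j\phi(z)|<\infty$ for some continuous, strictly increasing function $\phi$.
\end{itemize}
A non-linear member of (B) is given by $\phi(z)=1-e^{-z}$, $\phi_j=p_j\phi$ for $j\ge2$, and $\phi_1(z)=z-(1-d)\phi(z)$. In both classes, define the renewal sequence $(g_k)$ by $\sum_{k\ge0}g_kz^k=(1-\sum_jp_jz^j)^{-1}$. For the fractional weights, $g_k$ is decreasing and $g_k\sim k^{d-1}/\Gamma(d)$.

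\begin{theorem}\label{thm:exist}
Let $\Phi$ be integrated with $r=1$, and assume (A) or (B). Then,\\
(i) if $\sum_kg_k^2=\infty$, every $\operatorname{B-GARCH}(\Phi)$ process satisfies $Z_t=M_t\in\{0,1\}$;\\
(ii) if $\sum_kg_k^2<\infty$, there is exactly one ergodic process of level $\theta$ for each $\theta\in[0,1]$, and it is proper when $0<\theta<1$;\\
(iii) under (A) with $\varsigma=1$, the process in (ii) satisfies
\begin{equation}\label{eq:MA}
Z_t=\theta+\sum_{k\ge0}g_k(Z_{t-k}-h_{t-k})\qquad\text{in }L^2.
\end{equation}
In particular, under (B), a proper process exists if and only if $d<1/2$.
\end{theorem}

For $0<\theta<1$, equation \eqref{eq:MA} gives $\operatorname{Corr}(Y_0^2,Y_i^2)=\sum_kg_kg_{k+i}/\sum_kg_k^2$. These correlations are not summable, since $\sum_kg_k=\infty$. The renewal representation and the role of $\sum_kg_k^2$ come from Hammond and Sheffield (2013) and Giraitis, Surgailis and \v{S}karnulis (2018). In contrast with the latter paper, the sum only has to be finite.

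\begin{corollary}\label{cor:linear}
Consider $h_t=\omega+\sum_{j\ge1}b_jY_{t-j}^2$, with real coefficients and $\sum_j|b_j|<\infty$, and put $b(z)=\sum_jb_jz^j$. A proper stationary solution exists if and only if
\begin{equation}\label{eq:adm}
\sum_j\max(-b_j,0)\le\omega\le1-\sum_j\max(b_j,0)
\end{equation}
and one of the following holds:\\
(a) $1-b(z)$ has no zero on the unit circle, and $0<\omega<1-b(1)$;\\
(b) $1-b(z)$ has a zero on the unit circle, and the Taylor coefficients of $1/\{1-b(z)\}$ are square summable.\\
In case (a) the stationary solution is unique and ergodic. In case (b) there is a continuum of proper stationary solutions.
\end{corollary}

\begin{remark}
Take a $\operatorname{B-GARCH}(p,q)$ recursion with $\alpha_0>0$, $\alpha_i,\beta_j\ge0$ and $\sum_j\beta_j<1$. It has the above form with $\omega=\alpha_0/(1-\sum_j\beta_j)$ and $b(z)=\sum_i\alpha_iz^i/(1-\sum_j\beta_jz^j)$. The criterion reduces to $\alpha_0+\sum_i\alpha_i+\sum_j\beta_j<1$. Thus the constraint of Barreto-Souza (2026) is necessary and sufficient at every order, and his theorem is the sufficiency statement for $p=q=1$. Condition \eqref{eq:adm} also shows that negative coefficients are possible without a link function.
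\end{remark}

\section{Estimation of parameters and asymptotics}\label{sec:est}

We call $h_t=\sum_jp_j(d)Y_{t-j}^2$ the B-FIGARCH recursion, after Baillie, Bollerslev and Mikkelsen (1996). Let $Y_1,\ldots,Y_n$ be observed from its ergodic solution with memory parameter $d_0\in(0,1/2)$ and unknown variance $\theta\in(0,1)$. Put $h_t(d)=\sum_jp_j(d)Z_{t-j}$ and $A_t(d)=\sum_{j\ge t}p_j(d)$. Replacing the unobserved values by the sample mean $\bar Z$ gives
\[
\widetilde h_t(d)=\sum_{j<t}p_j(d)Z_{t-j}+A_t(d)\bar Z,\qquad
\widetilde\ell(d)=\sum_{t=1}^n\lambda\big(Z_t,\widetilde h_t(d)\big),
\]
where, up to terms free of $h$, the conditional log-density is
\[
\lambda(z,h)=\frac{\log(1-z)}{2h}+\log\Gamma\Big(\frac1{2h}\Big)-\log\Gamma\Big(\frac{1/h-1}2\Big).
\]
Let $\widehat d$ maximise $\widetilde\ell$ over a compact interval $K\subset(0,1)$ that has $d_0$ in its interior.

With $\psi'$ the trigamma function, the Fisher information for $h$ is $I(h)=\{\psi'((1/h-1)/2)-\psi'(1/(2h))\}/(4h^4)$. A dot denotes the derivative in $d$ at $d_0$. Define
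\[
\Sigma=E\{I(h_0)\dot h_0^2\},\qquad\mu=E\{I(h_0)\dot h_0\},\qquad\tau^2=E(Z_0-h_0)^2,
\]
and $\kappa=\int_{\mathbb R}v(y)^2dy$, where
\[
v(y)=\frac1{\Gamma(d_0)}\int_0^1w(x)(x-y)_+^{d_0-1}dx-\mathbf 1_{(0,1]}(y),\qquad
w(x)=\frac{(1-x)^{-d_0}-(1-d_0)^{-1}}{\Gamma(1-d_0)}.
\]

\begin{theorem}\label{thm:AN}
For every $d_0\in(0,1/2)$ and $\theta\in(0,1)$, the above constants are finite, $\Sigma>0$, and, as $n\to\infty$,\\
(i) $\widehat d\stackrel{p}{\longrightarrow}d_0$;\\
(ii) $\sqrt n(\widehat d-d_0)\stackrel{d}{\longrightarrow}N\big(0,\ \Sigma^{-1}+\kappa\tau^2\mu^2\Sigma^{-2}\big)$.
\end{theorem}

\begin{remark}
For classical ARCH$(\infty)$ models with weights of order $j^{-1-d}$, Robinson and Zaffaroni (2006) prove asymptotic normality when $d>1/2$, where truncation is negligible. Here truncation affects the score at order $\sqrt n$, but its effect is asymptotically centred and Gaussian. Since $w$ is increasing with integral zero, $v(y)<0$ for $y<0$, and so $\kappa>0$. Standard errors based on $\Sigma$ alone are therefore too small unless $\mu=0$.
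\end{remark}

\section{Generalisation}\label{sec:gen}

The proofs of Theorems \ref{thm:main} and \ref{thm:exist} use the beta law only through (Q1)--(Q3). Their statements about $Z$ thus hold for any $[0,1]$-valued model $Z_t=Q(h_t,U_t)$ with these properties, where $h_t$ is now the conditional mean.

An example is the beta autoregression with identity link, in which $Z_t$ has conditional shapes $\nu h_t$ and $\nu(1-h_t)$ for a fixed $\nu>0$. For $h<h'$ the likelihood ratio is proportional to $\{z/(1-z)\}^{\nu(h'-h)}$, which is strictly increasing. Properties (Q1)--(Q3) follow as in Section \ref{sec:model}.

\section{Conclusion and future research}\label{sec:concl}

Among non-expansive B-GARCH recursions, a conservation law is the only obstruction to a unique stationary solution. When one is present, the solutions are indexed by their long-run average, and in classes (A) and (B) the renewal sequence decides whether proper solutions exist.

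Some questions remain open. We have not determined the attainable levels for non-linear integrated maps outside class (B). We also do not know whether Theorem \ref{thm:main} holds when the $\phi_j$ are only weakly increasing. The models of Barreto-Souza (2026) with a time-varying mean or a logit link are not covered by our results.

\section*{Appendix}

A \emph{solution} is a stationary sequence $(Z_t,U_t)$ that satisfies the second equation in \eqref{eq:rep}, with $U_t$ uniform and independent of $(Z_s,U_s)_{s<t}$. A \emph{coupled pair} is a stationary sequence $(Z_t,Z'_t,U_t)$ in which $Z$ and $Z'$ both satisfy that equation, and $U_t$ is uniform and independent of the joint past. We write $D_t=Z_t-Z_t'$.

By \eqref{eq:nonexp}, $\sum_j\phi_j(1)\le1$ and $\Phi$ is continuous in the product topology. When $r=1$, we fix $k_0\ge1$ such that every integer $k\ge k_0$ is a sum of elements of $S$. The letters $c$ and $C$ denote positive constants.

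\begin{lemma}\label{lem:KB}
Run the recursion for $t\ge1$ from any fixed past, with $\{U_t\}_{t\in\mathbb Z}$ i.i.d.\ uniform. Average the laws of $(Z_{s+t},U_{s+t})_{t\in\mathbb Z}$ over $s=1,\ldots,n$. These averages have a weak limit point as $n\to\infty$, and every limit point is a solution.
\end{lemma}

\begin{proof}
The path space $([0,1]^2)^{\mathbb Z}$ is compact, and limit points of such averages are shift invariant. Uniformity of $U_0$ and its independence of the past are preserved by averaging and by weak limits. The function $|Z_0-Q(\Phi(Z_{-1},Z_{-2},\ldots),U_0)|$ is bounded, and it is continuous off the null set $\{U_0\in\{0,1\}\}$. Its mean is therefore zero in the limit.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\Phi$ be non-expansive. If a coupled pair has $P(D_0\ne0)>0$, then $\Phi$ is integrated. If $\Phi$ is integrated with $r=1$, then in every coupled pair the non-zero terms of $\{\varsigma^tD_t\}_{t\in\mathbb Z}$ almost surely all have the same sign.
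\end{lemma}

\begin{proof}
By (Q1) and (Q2), $\int_0^1|Q(h,u)-Q(h',u)|\,du=|h-h'|$. Put $W=\sum_j\phi_j$. Using stationarity term by term, we obtain
\[
E|D_0|=E|h_0-h_0'|\le\sum_jE|\phi_j(Z_{-j})-\phi_j(Z'_{-j})|=E|W(Z_0)-W(Z_0')|\le E|D_0|.
\]
Both inequalities are thus equalities. Hence, almost surely for all $t$,
\begin{equation}\label{eq:taut}
|h_t-h_t'|=\sum_j|\phi_j(Z_{t-j})-\phi_j(Z'_{t-j})|,\qquad|W(Z_t)-W(Z_t')|=|D_t|.
\end{equation}
Suppose that $P(D_0\ne0)>0$. Then $S$ is not empty. By passing to the times in $r\mathbb Z$, we may assume $r=1$.

\emph{Step 1: the signs do not depend on the innovations.} For fixed pasts up to time $0$ and $u\in(0,1)^{\mathbb N}$, the recursion defines $Z_t(u)$, $Z_t'(u)$, $h_t(u)$ and $h'_t(u)$ for $t\ge1$. These are continuous functions of $(u_1,\ldots,u_t)$. By Fubini's theorem, we can choose pasts with $D_0\ne0$ such that \eqref{eq:taut} holds for all $t\ge1$ and almost every $u$. By continuity, it then holds for every $u$.

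By (Q2), $D_t$ has the sign of $h_t-h_t'$. So \eqref{eq:taut} shows that $D_t(u)\ne0$ whenever $D_{t-j}(u)\ne0$ for some $j\in S$. Consequently $D_t(u)\ne0$ for all $t\ge k_0$ and all $u$. Fix $u_1,\ldots,u_{k_0}$, absorb the resulting values into the pasts, and move the time origin to $k_0$. Now $D_t(u)\neq0$ for all $t\ge1$ and all $u$. Since $(0,1)^t$ is connected, the sign $s_t$ of $D_t(u)$ does not depend on $u$.

\emph{Step 2: $\Phi$ is additive between the two paths.} For $t\ge2$ and $y\in[0,1]^{t-1}$, put
\[
f_t(y)=\Phi(y_{t-1},\ldots,y_1,Z'_0,Z'_{-1},\ldots),\qquad L_t(y)=s_t\sum_{i=1}^{t-1}s_i\phi_{t-i}(y_i).
\]
Neither function depends on $u$. Let $B_t(u)$ be the closed box of those $y$ for which each $y_i$ lies between $Z_i(u)$ and $Z_i'(u)$.

Write $\rho(x,x')=\sum_j|\phi_j(x_j)-\phi_j(x_j')|$. Let $x$ and $x'$ be the two histories at time $t$, so that $s_t\{\Phi(x)-\Phi(x')\}=\rho(x,x')$. If $x''$ lies coordinatewise between them, then $\rho(x,x')=\rho(x,x'')+\rho(x'',x')$. The first bound in \eqref{eq:nonexp} therefore forces
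\begin{equation}\label{eq:between}
s_t\{\Phi(x'')-\Phi(x')\}=\rho(x'',x'),\qquad s_t\{\Phi(x)-\Phi(x'')\}=\rho(x,x'').
\end{equation}
The first identity shows that $f_t-L_t$ is constant on $B_t(u)$. The boxes have non-empty interior and move continuously with $u$, so nearby boxes intersect. The constant is thus locally constant in $u$, and hence equals a single number $c_t$.

In particular, $h_t'(u)=c_t+L_t(Z_1'(u),\ldots,Z'_{t-1}(u))$. Now apply the second identity in \eqref{eq:between} to the history that follows $Z$ at positive times and $Z'$ before. It shows that $h_t(u)-L_t(Z_1(u),\ldots,Z_{t-1}(u))$ is also independent of $u$, because $\rho(x,x'')$ then involves only the fixed pasts.

\emph{Step 3: the boxes reach every recent history.} Call a time $t\ge1$ \emph{free} for $Z$ if $0<h_t(u)<1$ for all $u$. Call it \emph{frozen} if $h_t(\cdot)$ is identically $0$ or identically $1$. We show by induction that every time is free or frozen. This holds for $t=1$, as $h_1$ is constant.

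Suppose that it holds before $t$. By (Q3), choosing $u_1,u_2,\ldots$ in turn, we can give $Z_i(u)$ arbitrary values in $(0,1)$ at the free times $i<t$. The values at the frozen times are fixed. If no free $i<t$ has $t-i\in S$, then $h_t$ is constant by Step 2, so $t$ is free or frozen. Otherwise $h_t$ is strictly monotone in a coordinate that ranges over an open interval. As $h_t$ takes values in $[0,1]$, it can attain neither endpoint, and $t$ is free. This completes the induction. It also shows that if $i$ is free, then so is every $t\ge i+k_0$. The same statements hold for $Z'$.

If some time $i$ is free for one of the two paths, put $t_0=i+k_0$. Otherwise $\{Z_i(u),Z_i'(u)\}=\{0,1\}$ for all $i\ge1$, so $B_t(u)$ is the whole cube, and we put $t_0=1$. In both cases, for every $t>t_0$ and $x\in(0,1)^{\mathbb N}$, there are $u$ and $y\in B_t(u)$ with $y_{t-j}=x_j$ for $1\le j\le t-t_0$.

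\emph{Step 4: identification of $\Phi$.} By Steps 2 and 3 and \eqref{eq:nonexp},
\[
\Big|\Phi(x)-c_t-\sum_{j\le t-t_0}s_ts_{t-j}\phi_j(x_j)\Big|\le2\sum_{j>t-t_0}\phi_j(1).
\]
This extends to all $x\in[0,1]^{\mathbb N}$ by continuity, and the right-hand side tends to zero as $t\to\infty$. Taking $x=0$ gives $c_t\to\Phi(0)$. Taking the $j$th unit vector shows that $s_ts_{t-j}$ is eventually constant for each $j\in S$. The integers $j$ for which $s_ts_{t-j}$ is eventually constant form a group, so they include $1$. Let $\varsigma$ be the eventual value of $s_ts_{t-1}$. Then $\Phi(x)=\Phi(0)+\sum_j\varsigma^j\phi_j(x_j)$.

By the second identity in \eqref{eq:taut}, the non-decreasing function $z-W(z)$ is constant between $Z_{t_0}(u)$ and $Z'_{t_0}(u)$. As in Step 2, the constant does not depend on $u$. By Step 3, these intervals cover $(0,1)$. Since $W$ is continuous and $W(0)=0$, we get $W(z)=z$. The range of $\Phi$ is then an interval of length $\sum_j\phi_j(1)=1$, so it equals $[0,1]$. This determines $\Phi(0)$ and proves \eqref{eq:int}.

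\emph{Step 5: the last assertion.} Let $\Phi$ be integrated with $r=1$. Then \eqref{eq:taut} says that no cancellation occurs in
\[
h_t-h_t'=\sum_j\varsigma^j\{\phi_j(Z_{t-j})-\phi_j(Z'_{t-j})\}.
\]
So if $D_s\ne0$ and $j\in S$, then $\varsigma^{s+j}D_{s+j}$ is non-zero and has the sign of $\varsigma^sD_s$. By iteration, the same is true of $\varsigma^tD_t$ for every $t\ge s+k_0$. Any two non-zero terms thus share their sign with a common later term.
\end{proof}

\begin{proof}{\it [Theorem \ref{thm:main}]}.\\
Existence is Lemma \ref{lem:KB}. Take two solutions. In case (ii), assume that their variables $M_0$ have the same law. In case (i), set $M\equiv0$ for both.

For each $t$, the whole sequence $M$ is a function of $Z_{\le t}=(Z_s)_{s\le t}$. Hence $M$ is independent of $U_{>t}$ for each $t$, and so of $U$. The pair $(M,U)$ therefore has the same law for both solutions. Realise them with a common $(M,U)$, and conditionally independent given $(M,U)$. The resulting sequence is stationary. In each solution, $U_{>t}$ is independent of $(M,Z_{\le t},U_{\le t})$. So the conditional laws of $Z_{\le t}$ and $Z'_{\le t}$ given $(M,U)$ depend only on $(M,U_{\le t})$. It follows that $U_{>t}$ is independent of the joint past, and we have a coupled pair.

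In case (i), Lemma \ref{lem:rigid} gives $Z=Z'$. In case (ii), it gives
\[
\lim_{N\to\infty}\frac1N\sum_{k=1}^N|D_{-k}|=\Big|\lim_{N\to\infty}\frac1N\sum_{k=1}^N\varsigma^kD_{-k}\Big|=0,
\]
because the two long-run averages agree. Taking expectations, again $Z=Z'$. This proves both uniqueness claims.

Now take two copies of one solution. They are conditionally independent and equal, so the conditional law of $Z_0$ given $(M,U)$ is a point mass. This law depends only on $(M_0,U_{\le0})$, which yields $F$. Thus $Y$ is a factor of the product of $M$ with an i.i.d.\ sequence, and it is ergodic if $M$ is. The converse holds because $M$ is a factor of $Y$. An integrated map attains both $0$ and $1$, which gives the last claim of (i).

It remains to consider properness in (ii). If $h_t\in\{0,1\}$, every term of the first sum in \eqref{eq:int} is extreme, so $Z_{t-j}-1/2=\varsigma^j(h_t-1/2)$ for $j\in S$. By (Q3), $h_{t-j}=Z_{t-j}$ for these $j$. Iterating, we obtain the same identity for all lags $k\ge k_0$. Hence, almost surely,
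\begin{equation}\label{eq:absorb}
h_t\in\{0,1\}\quad\Longrightarrow\quad M_t=h_t=Z_t.
\end{equation}
Conversely, on the invariant event $\{M_0\in\{0,1\}\}$, the ergodic average of $|Z_t-1/2|$ equals $1/2$. On that event we thus have $Z_t\in\{0,1\}$, and so $h_t\in\{0,1\}$.
\end{proof}

\begin{proof}{\it [Theorem \ref{thm:exist}]}.\\
The variables $\xi_t=\varsigma^t(Z_t-h_t)$ are martingale differences bounded by one. Under (A), put $X_t=\varsigma^t(Z_t-1/2)$ and $\chi_j=0$. Under (B), put $X_t=\phi(Z_t)$ and $\chi_j=\phi_j-p_j\phi$. By \eqref{eq:int},
\[
\xi_t=X_t-\sum_jp_jX_{t-j}+\sum_j\{\chi_j(Z_t)-\chi_j(Z_{t-j})\}.
\]
Multiplying by $g_{n-t}$ and summing over $1\le t\le n$ gives
\begin{equation}\label{eq:renewal}
\sum_{t=1}^ng_{n-t}\xi_t=X_n-P_n+\sum_jR_{j,n},
\end{equation}
where
\[
P_n=\sum_{t=1}^ng_{n-t}\sum_{j\ge t}p_jX_{t-j},\qquad R_{j,n}=\sum_{t=1}^ng_{n-t}\{\chi_j(Z_t)-\chi_j(Z_{t-j})\}.
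\]
The renewal identity $\sum_{t=1}^ng_{n-t}\sum_{j\ge t}p_j=1$ shows that $P_n$ is a convex combination of $X_0,X_{-1},\ldots$.

Under (B), $g_k$ decreases to zero. With $g_k=0$ for $k<0$, we have
\begin{equation}\label{eq:gvar}
\sum_k|g_k-g_{k-i}|=2\sum_{k<i}g_k\le Ci^d.
\end{equation}
The same bound holds for the truncated sequence $g_k\mathbf 1_{\{k<n\}}$. Hence $|R_{j,n}|\le Cj^d\|\chi_j\|_\infty$. Under either assumption, the right-hand side of \eqref{eq:renewal} is therefore bounded uniformly in $n$.

(i) For a stationary solution, we deduce that $E(\xi_0^2)\sum_{k<n}g_k^2\le C$ for all $n$. So $\xi_0=0$, and $h_0\in\{0,1\}$ by (Q3). The claim follows from \eqref{eq:absorb}.

(ii) Fix $z\in[0,1]$, and run the recursion from the past $Z_t=1/2+\varsigma^t(z-1/2)$, $t\le0$. Then $P_n=X_0$. We claim that
\begin{equation}\label{eq:block}
\sup_{s\ge0}E\Big|\frac1N\sum_{n=s+1}^{s+N}X_n-X_0\Big|\longrightarrow0\qquad\text{as }N\to\infty.
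\end{equation}
The left-hand sides of \eqref{eq:renewal} are centred. At times $n$ and $n+i$, their covariance lies between $0$ and $\sum_kg_kg_{k+i}$, which tends to zero as $i\to\infty$. Their block averages thus tend to zero in $L^2$, uniformly in $s$. This proves \eqref{eq:block} under (A).

Under (B), write $R_{j,n}=T_{j,n}-T_{j,n-j}$, where $T_{j,n}=\sum_{k\ge0}g_k\{\chi_j(Z_{n-k})-\chi_j(z)\}$ is a finite sum. By \eqref{eq:gvar}, $|T_{j,n}-T_{j,n-i}|\le Ci^d\|\chi_j\|_\infty$. Moreover,
\[
\sum_{n=s+1}^{s+N}R_{j,n}=\sum_{i=0}^{j-1}(T_{j,s+N-i}-T_{j,s-i}).
\]
The block average of $\sum_jR_{j,n}$ is therefore at most $C\sum_jj^d\|\chi_j\|_\infty\min\{1,(j/N)^{1-d}\}$ in absolute value. This tends to zero by dominated convergence, and \eqref{eq:block} follows.

Let $Z^z$ be a solution obtained from this past by Lemma \ref{lem:KB}. Under (A), consider the distance from the $N$th approximation of $M_0$ in \eqref{eq:M} to the set $\{z,\,1/2+\varsigma(z-1/2)\}$. This distance is a continuous function of the path. By \eqref{eq:block}, its mean under the law of $Z^z$ tends to zero as $N\to\infty$. So $Z^z$ has level $z$, and it is ergodic by Theorem \ref{thm:main}.

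Under (B), the same argument shows that the ergodic average of $\phi(Z^z_t)$ is $\phi(z)$ almost surely. Couple $Z^z$ and $Z^{z'}$ conditionally independently given $U$, as in the previous proof. By Lemma \ref{lem:rigid} the two paths are ordered, so
\[
E|\phi(Z_0^z)-\phi(Z_0^{z'})|=|\phi(z)-\phi(z')|.
\]
For $z=z'$, this shows that $Z^z$ is a function of the innovations, and hence ergodic. Since $\phi^{-1}$ is uniformly continuous, it also shows that the level $E(Z_0^z)$ is continuous in $z$. The level is $0$ at $z=0$ and $1$ at $z=1$, so every level occurs. Under either assumption, uniqueness and properness follow from Theorem \ref{thm:main}(ii).

(iii) Here $Z_t$ is a function of $U_{\le t}$. After a shift of time, \eqref{eq:renewal} reads $Z_t-E(Z_t\mid U_{\le t-n})=\sum_{k<n}g_k\xi_{t-k}$. By reverse martingale convergence and the zero--one law, the conditional expectation tends to $\theta$ in $L^2$.
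\end{proof}

\begin{proof}{\it [Corollary \ref{cor:linear}]}.\\
Put $\Phi(x)=\omega+\sum_jb_jx_j$. For a proper solution, each $Z_t$ has a positive conditional density on $(0,1)$. The law of $(Z_{-1},Z_{-2},\ldots)$ thus has full support in $[0,1]^{\mathbb N}$. By continuity, $\Phi$ maps the cube into $[0,1]$, which is \eqref{eq:adm}.

Assume \eqref{eq:adm} from now on. Then $\sum_j|b_j|\le1$, and $\Phi$ is non-expansive with $\phi_j(z)=|b_j|z$. Suppose that $b(\zeta)=1$ with $|\zeta|=1$. Then $\sum_j|b_j|=1$ and $\zeta^j=\operatorname{sign}b_j$ for $j\in S$. So $\varsigma=\zeta^r$ is $\pm1$, and $b_j=\varsigma^{j/r}|b_j|$. As \eqref{eq:adm} determines $\omega$, the map is integrated. Conversely, for an integrated map, any $\zeta$ with $\zeta^r=\varsigma$ is a zero of $1-b$.

If there is such a zero, apply Theorem \ref{thm:exist} to the $r$ subseries. The Taylor coefficient of $1/(1-b)$ of order $rk$ is $\varsigma^kg_k$, and the others vanish. Interlacing $r$ independent copies of a stationary subseries gives a stationary solution. This proves the claims in the presence of a zero.

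If there is no such zero, Theorem \ref{thm:main}(i) gives a unique solution, which is ergodic. Here $b(1)<1$, and $E(Z_0)=m=\omega/\{1-b(1)\}$. Properness requires $0<m<1$. Conversely, let $0<m<1$. The case $b\equiv0$ is trivial, so take $j$ with $b_j\ne0$, and put $G_t=\{h_t\in\{0,1\}\}$. On $G_t$ the affine map $\Phi$ is at an extremum, so $Z_{t-j}\in\{0,1\}$. Thus $G_t\subset G_{t-j}$, with almost sure equality by stationarity. It follows that $G_t$ is a tail event of the innovations, and has probability $0$ or $1$. If the probability were $1$, then $Z_t=h_t$ for all $t$. Each $Z_t$ would be tail measurable, hence equal to $m$, which contradicts $Z_t\in\{0,1\}$.
\end{proof}

\begin{proof}{\it [Theorem \ref{thm:AN}]}.\\
We have $A_j(d)=\prod_{i<j}(1-d/i)$, $p_j=dA_j/j$ and $p_j-p_{j+1}=(1+d)p_j/(j+1)$. Uniformly in $d\in K$, these quantities are of order $j^{-d}$, $j^{-1-d}$ and $j^{-2-d}$. Each derivative in $d$ multiplies the upper bounds by at most $C\log(1+j)$.

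Put $\xi_t=Z_t-h_t$. Since $\sum_kg_kg_{k+i}\le C(1+i)^{2d_0-1}$, the $N\times N$ Toeplitz matrix with these entries has norm at most $CN^{2d_0}$. By \eqref{eq:MA} and Burkholder's inequality, for all $q\ge2$ and real $a_i$,
\begin{equation}\label{eq:Lq}
\Big\|\sum_{i=1}^Na_i(Z_{s+i}-\theta)\Big\|_q\le C_qN^{d_0}\Big(\sum_{i=1}^Na_i^2\Big)^{1/2}.
\end{equation}

\emph{Step 1: moments.} Let $\delta=\min(\theta,1-\theta)/2$. In $\widetilde h_t$, replace $\bar Z$ by its projection $Z^*$ on $[\delta,1-\delta]$. By \eqref{eq:Lq}, $P(Z^*\ne\bar Z)\to0$ and $\|Z^*-\theta\|_q\le C_qn^{d_0-1/2}$.

Let $N_t$ be the least $N$ for which $N^{-1}\sum_{j=1}^NZ_{t-j}\in[\delta,1-\delta]$. By \eqref{eq:Lq}, $P(N_t>N)\le C_qN^{q(d_0-1/2)}$, so $N_t$ has all moments. As $p_j$ decreases, $h_t(d)\ge\delta N_tp_{N_t}(d)\ge c/N_t$. The same bound holds for $\widetilde h_t(d)$ if $N_t<t$. Otherwise, $\widetilde h_t(d)\ge\delta A_t(d)\ge c/N_t$. Since the weights sum to one, we can argue likewise with $1-Z$. So both variances lie in $[c/N_t,1-c/N_t]$ for all $d\in K$.

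On this interval, $\lambda(Z_t,\cdot)$ and its first three derivatives are bounded by the stationary variable $H_t=CN_t^C\{1-\log(1-Z_t)\}$. Raising the first beta shape from $1/2$ to $1$ shows that $-\log(1-Z_t)$ is conditionally dominated by an exponential variable of mean $2h_t/(1-h_t)\le CN_t$. Hence $H_t$ has all moments, and $\Sigma$ and $\mu$ are finite.

\emph{Step 2: consistency.} Put
\[
e_t(d)=h_t(d)-\widetilde h_t(d)=\sum_{j\ge t}p_j(d)(Z_{t-j}-Z^*).
\]
On $K$, this function and its first two derivatives are bounded by a deterministic sequence that tends to zero. The first two derivatives of $h_t(d)$ are bounded. By Step 1 and the uniform ergodic theorem, $n^{-1}\widetilde\ell$ and $n^{-1}\widetilde\ell''$ converge in probability, uniformly on $K$, to $L(d)=E\lambda(Z_0,h_0(d))$ and to the continuous function $L''(d)$.

Now $h_0(d)-h_0(d_0)$ equals $(d-d_0)Z_{-1}$ plus an $\mathcal F_{-2}$-measurable term, and $Z_{-1}$ has a conditional density. So this difference is almost surely non-zero for $d\ne d_0$. By the Kullback--Leibler inequality, $d_0$ is the unique maximiser of $L$, which proves (i). Similarly $\dot h_0\ne0$ almost surely, and so $L''(d_0)=-\Sigma<0$. By the mean value theorem, (ii) follows once we show that
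\begin{equation}\label{eq:score}
n^{-1/2}\widetilde\ell'(d_0)\stackrel{d}{\longrightarrow}N(0,\Sigma+\kappa\tau^2\mu^2).
\end{equation}

\emph{Step 3: expansion of the score.} From now on, all quantities are evaluated at $d_0$. Apply \eqref{eq:Lq} to the blocks of lags $2^kt\le j<2^{k+1}t$, $k\ge0$, and use the bound on $Z^*-\theta$. For $t\le n$, this gives
\begin{equation}\label{eq:e}
\|e_t\|_q+t\|e_{t+1}-e_t\|_q\le C_qt^{-1/2},\qquad
\|\dot e_t\|_q+t\|\dot e_{t+1}-\dot e_t\|_q\le C_qt^{-1/2}\log(1+t).
\end{equation}
Let $\lambda_t'$ and $\lambda_t''$ be the derivatives of $\lambda(Z_t,\cdot)$ at $h_t$. By Taylor's formula, the $t$th term of the score equals
\[
\lambda_t'\dot h_t-\lambda_t''\dot h_te_t-\lambda_t'\dot e_t
\]
up to an error bounded by $CH_t(e_t^2+|e_t\dot e_t|)$. By \eqref{eq:e}, the errors sum to $O_p(\log^2n)$.

The sequence $-\lambda_t''\dot h_t-\mu$ is stationary, ergodic and centred, so its partial sums up to $t$ are $o(t)$ in $L^2$. The $\lambda_t'$ are martingale differences, so their partial sums are $O(\sqrt t)$ in $L^2$. Summation by parts, the Cauchy--Schwarz inequality and \eqref{eq:e} now give $\sum_{t\le n}(-\lambda_t''\dot h_t-\mu)e_t=o_p(\sqrt n)$ and $\sum_{t\le n}\lambda_t'\dot e_t=O_p(\log^2n)$. Therefore
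\begin{equation}\label{eq:expansion}
\widetilde\ell'(d_0)=\sum_{t=1}^n\lambda_t'\dot h_t+\mu\sum_{t=1}^ne_t+o_p(\sqrt n).
\end{equation}

\emph{Step 4: the contribution of the unobserved past.} Let $\bar A=n^{-1}\sum_{t\le n}A_t$. On $\{Z^*=\bar Z\}$, the definition of $\widetilde h_t$ gives $\sum_{t\le n}(Z_t-\widetilde h_t)=\sum_{t\le n}A_{n-t+1}(Z_t-\bar Z)$. Hence, by \eqref{eq:MA},
\[
\sum_{t=1}^ne_t=\sum_{t=1}^n(A_{n-t+1}-\bar A)(Z_t-\theta)-\sum_{t=1}^n\xi_t=\sum_{s\le n}v_n(s/n)\xi_s.
\]
Here $v_n=J_nw_n-\mathbf 1_{(0,1]}$, with
\[
w_n(x)=n^{d_0}(A_{n-\lceil nx\rceil+1}-\bar A),\qquad
J_nf(y)=n^{1-d_0}\int_0^1f(x)g_{\lceil nx\rceil-\lceil ny\rceil}\,dx.
\]
Since $A_j\sim j^{-d_0}/\Gamma(1-d_0)$ and $|w_n(x)|\le C(1-x)^{-d_0}$, we have $w_n\to w$ in $L^2[0,1]$. The Toeplitz bound above shows that the operators $J_n:L^2[0,1]\to L^2(\mathbb R)$ are uniformly bounded. Their kernels are at most $C|x-y|^{d_0-1}$, and they converge to $(x-y)_+^{d_0-1}/\Gamma(d_0)$ for $x\neq y$. For bounded $f$, the functions $J_nf$ thus converge pointwise, and also in $L^2$, being dominated by $C(1+|y|)^{d_0-1}$. Bounded functions are dense in $L^2[0,1]$, so $v_n\to v$ in $L^2(\mathbb R)$ and $\kappa<\infty$.

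The pairs $(\lambda_t'\dot h_t,\xi_t)$ are stationary, ergodic and square-integrable martingale differences, with variances $\Sigma$ and $\tau^2$. Differentiating the conditional mean $h$ with respect to $h$ gives $E(\lambda_t'\xi_t\mid\mathcal F_{t-1})=1$. The covariance of the two components is thus $E(\dot h_t)=\theta\sum_j\dot p_j=0$.

We use the invariance principle for such sequences (Billingsley, 1968, Theorem 23.1, with the Cram\'er--Wold device): their partial sums, divided by $\sqrt n$, converge to a Brownian motion with the same covariance matrix. Suppose first that $v_n$ is replaced by a compactly supported step function $f$. Then $n^{-1/2}\sum_{t\le n}\lambda_t'\dot h_t$ and $n^{-1/2}\sum_sf(s/n)\xi_s$ converge jointly to independent centred normal variables, with variances $\Sigma$ and $\tau^2\int f^2$. By orthogonality of the $\xi_s$, the mean square error of this replacement tends to $\tau^2\int(v-f)^2$, which can be made arbitrarily small. Together with \eqref{eq:expansion}, this proves \eqref{eq:score}.
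\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aknouche, A. and Francq, C. (2021). Count and duration time series with equal conditional stochastic and mean orders. \emph{Econometric Theory} 37, 248--280.
\item Baillie, R. T., Bollerslev, T. and Mikkelsen, H. O. (1996). Fractionally integrated generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 74, 3--30.
\item Barreto-Souza, W. (2026). Bounded GARCH processes. arXiv:2611.08158.
\item Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 31, 307--327.
\item Bykhovskaya, A. and Meddahi, N. (2026). Generalized autoregressive multivariate models: from binary to Poisson. arXiv:2604.14394.
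\item Cox, J. T. and Greven, A. (1994). Ergodic theorems for infinite systems of locally interacting diffusions. \emph{Annals of Probability} 22, 833--853.
\item Davis, R. A. and Liu, H. (2016). Theory and inference for a class of nonlinear models with application to time series of counts. \emph{Statistica Sinica} 26, 1673--1707.
\item De Santis, E. and Piccioni, M. (2013). Perfect simulation of autoregressive models with infinite memory. \emph{Journal of Statistical Physics} 150. arXiv:1210.7347.
\item De Santis, E. and Piccioni, M. (2015). One-dimensional infinite memory imitation models with noise. arXiv:1508.00867.
\item Doukhan, P. and Neumann, M. H. (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{Journal of Applied Probability} 56, 91--115.
\item Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. \emph{Stochastic Processes and their Applications} 118, 1997--2013.
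\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
\item Gallesco, C., Gallo, S. and Takahashi, D. Y. (2018). Dynamic uniqueness for stochastic chains with unbounded memory. \emph{Stochastic Processes and their Applications} 128, 689--706.
\item Giraitis, L., Surgailis, D. and \v{S}karnulis, A. (2018). Stationary integrated ARCH$(\infty)$ and AR$(\infty)$ processes with finite variance. \emph{Econometric Theory} 34, 1159--1179.
\item Hammond, A. and Sheffield, S. (2013). Power law P\'olya's urn and fractional Brownian motion. \emph{Probability Theory and Related Fields} 157, 691--719.
\item Liggett, T. M. (1976). Coupling the simple exclusion process. \emph{Annals of Probability} 4, 339--356.
\item Robinson, P. M. and Zaffaroni, P. (2006). Pseudo-maximum likelihood estimation of ARCH$(\infty)$ models. \emph{Annals of Statistics} 34, 1049--1074.
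\item Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. \emph{Journal of Mathematics of Kyoto University} 11, 155--167.
\end{list}

\end{document}
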